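\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dp}{\mathcal{D}'_{+}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Convergent Singular Perturbations Exist for Every Solvable Linear Singular System with Smooth Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The square linear system $E(t)\dot x=A(t)x+f$ with $C^\infty$ coefficients on the real line is considered. If it is solvable in the sense of Campbell and Petzold, then $E$ is the $C^\infty$ limit of nonsingular matrix functions for which the perturbed solutions converge as distributions, for all initial values and inputs, to the impulsive solution of the singular system. No condition on the index or on ranks is imposed. The main step is to prove that systems with a standard canonical form are dense among the solvable ones, together with their solution operators. The limit does not depend on the perturbation when the coefficients converge in $C^\infty$. For every finite $k$, this is false with $C^k$ in place of $C^\infty$.
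\end{abstract}

\section{Introduction}

A singular linear system
\begin{equation}\label{red}
E(t)\dot x=A(t)x+f(t)
\end{equation}
is usually regarded as an idealization of ordinary systems
\begin{equation}\label{per}
E_i(t)\dot x=A(t)x+f(t),\qquad x(0)=x_0,
\end{equation}
in which the $n\times n$ matrices $E_i(t)$ are nonsingular and tend to $E(t)$. For an inconsistent initial value, the solution of (\ref{red}) contains the Dirac distribution and possibly its derivatives. These impulses are supposed to represent the boundary layer of (\ref{per}). The interpretation rests on two assertions: some perturbation has convergent solutions, and all such perturbations have the same limit.

For constant coefficients the essential case is $N\dot x=x+f$ with $N$ nilpotent. Cobb \cite{Cobb} proved both assertions for $f=0$; see also Francis \cite{Francis}. Yan \cite{Yan} proved them for the forced response, and a related convergence theorem is due to Shcheglova \cite{Shch}. The convergent perturbation used in \cite{Cobb,Yan} is $N-I/i$.

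For time-varying coefficients that perturbation can diverge exponentially (Example \ref{ex}). Regularizations were developed by M\"arz for index two and by Hanke for index three; see \cite{Hanke}. Nonlinear systems of index one are treated in \cite{Chen}. For arbitrary index one can first transform (\ref{red}) to \emph{standard canonical form}, in which $N(t)$ is strictly triangular, and perturb that form; compare Campbell \cite{Camp83}. The form exists for solvable systems with analytic coefficients \cite{CP}, and under constant rank hypotheses \cite{ELM}. However, Campbell and Petzold \cite{CP} showed that a solvable system with nonanalytic coefficients need not have it; see also \cite{Camp87,BI}. The kernel of $E(t)$ may contain no continuous unit vector, and the rank may change on a Cantor set. We know of no earlier existence theorem for convergent perturbations that covers such systems in general.

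In this paper the coefficients are $C^\infty$, and the only other assumption is solvability (Definition \ref{solv}). We prove that a convergent perturbation always exists, with $E_i\to E$ in $C^\infty$ and with $A$ unchanged (Theorem \ref{main}). For smooth inputs, all derivatives of the solutions converge locally uniformly for $t>0$. Thus rank changes produce no additional layers. Conversely, a system is solvable if it has convergent perturbations in both directions of time, with smooth limits for smooth inputs (Theorem \ref{iff}).

The main step is Theorem \ref{dense}: the obstruction of Campbell and Petzold is removed by an arbitrarily small change of the system and of its solution operator. Section \ref{secU} shows why the coefficients should converge in $C^\infty$. Under $C^k$ convergence, even the equation $0=x+f$ has perturbations with a wrong limit.

\section{Notations and Definitions}

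Coefficients are real and smooth ($C^\infty$) on $\R$. Convergence in $C^\infty$ means locally uniform convergence of every derivative. A matrix function is \emph{nonsingular} if it is so at every point. We write $\partial=d/dt$ and $P=E\partial-A$. A product of operators and matrix functions means composition, while $P[W]$ is the result of applying $P$ to the columns of $W$.

Let $H$ be the Heaviside function and $\Dp$ the space of distributions whose support is bounded on the left. An operator on $\Dp$ is \emph{causal} if, for every $b$, it preserves the property of vanishing on $(-\infty,b)$. The operators $\partial$ and $P_i=E_i\partial-A$ have causal inverses $\partial^{-1}$ and $G_i$ on $\Dp$. For locally integrable $f$, the solution of (\ref{per}) on $t\ge0$, extended by zero, is
\begin{equation}\label{xi}
x_i=G_i\bigl(Hf+E_i(0)x_0\delta\bigr).
\end{equation}

We use the smooth version of the definition in \cite{CP}.

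\begin{definition}\label{solv}
The system (\ref{red}) is \emph{solvable} if, for every smooth $f$ on $\R$,
\begin{enumerate}
\item[(a)] there is a smooth solution on $\R$;
\item[(b)] every smooth solution on an open interval extends to one on $\R$;
\item[(c)] two smooth solutions that agree at one point are equal.
\end{enumerate}
\end{definition}

\begin{definition}
The operator $P$ has a \emph{standard canonical form} if
\begin{equation}\label{scf}
P=U\diag(\partial I_d,\ N\partial-I_m)\,V,\qquad d+m=n,
\end{equation}
with $U,V$ smooth and nonsingular and $N$ smooth and strictly upper triangular.
\end{definition}

For such an $N$ we have $(N\partial)^m=0$, so that
\begin{equation}\label{neu}
(N\partial-I)^{-1}=-\sum_{j=0}^{m-1}(N\partial)^j .
\end{equation}
The next lemma is essentially Campbell's general form \cite{Camp87}. We include a proof.

\begin{lemma}\label{dec}
If (\ref{red}) is solvable, then $P=U_*\diag(\partial I_d,P_0)V_*$ with $U_*,V_*$ smooth and nonsingular. Here $P_0$ has order at most one. It has a two-sided inverse $Q$, which is a differential operator with smooth coefficients and of finite order on each bounded interval.
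\end{lemma}

\begin{proof}
Let the $d$ columns of $\Phi$ be a basis of the solutions for $f=0$. By (c), $\Phi(t)$ has rank $d$ for every $t$. So does $E(t)\Phi(t)$. Indeed, suppose $E(t_0)\Phi(t_0)\xi=0$ with $\xi\ne0$. Then $f=E\Phi\xi/(t-t_0)$ is smooth, and $\Phi\xi\log(t-t_0)$ is a solution for $t>t_0$, contrary to (b).

Complete $\Phi$ and $E\Phi$ to smooth nonsingular matrices, and use them as bases for the unknown and for the equation. Since $P\Phi=E\Phi\partial$, the operator becomes
\[
\begin{pmatrix}\partial I_d&P_{12}\\0&P_0\end{pmatrix}.
\]
By (a), $P_0$ maps $C^\infty$ onto $C^\infty$. If $P_0[z]=0$ on an open interval, the first row can be solved by integration, and (b) gives $z=0$ there. Hence $P_0$ is bijective and its inverse $Q$ does not increase supports. By Peetre's theorem \cite{Peetre}, a linear operator on smooth functions with this property is locally a differential operator with smooth coefficients.

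Write $P_{12}Q=\partial Y+S$, with $Y$ a differential operator and $S$ a matrix function. Then $P_{12}=\partial Z+SP_0$, where $Z=YP_0$. As $\partial Z$ has order at most one, $Z$ is a matrix function. The operator above therefore factors as
\[
\begin{pmatrix}I&S\\0&I\end{pmatrix}
\begin{pmatrix}\partial I_d&0\\0&P_0\end{pmatrix}
\begin{pmatrix}I&Z\\0&I\end{pmatrix}.\qedhere
\]
\end{proof}

Consequently a solvable $P$ has on $\Dp$ the causal inverse
\begin{equation}\label{G}
G=V_*^{-1}\diag(\partial^{-1}I_d,\ Q)\,U_*^{-1}.
\end{equation}
The \emph{distributional solution} of (\ref{red}) with initial value $x_0$ is
\begin{equation}\label{x}
x=G\bigl(Hf+E(0)x_0\delta\bigr).
\end{equation}
For $A=I$ and a constant nilpotent $E=N$, this is $-\sum_jN^j\partial^j(Hf+Nx_0\delta)$, the solution considered in \cite{Yan}.

\section{Uniqueness}\label{secU}

The uniqueness theorem of \cite{Cobb,Yan} extends at once.

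\begin{theorem}
Let (\ref{red}) be solvable and let $E_i\to E$ in $C^\infty$. If the solutions (\ref{xi}) converge as distributions, their limit is (\ref{x}).
\end{theorem}

\begin{proof}
Let $y$ be the limit. The product of a smooth function and a distribution is jointly sequentially continuous, so $P_ix_i\to Py$. Thus $Py=Hf+E(0)x_0\delta$. Since $y\in\Dp$, we may apply $G$.
\end{proof}

No finite number of derivatives suffices. In the next theorem we identify $\R^2$ with $\mathbb C$. The reduced system is $0=x+f$.

\begin{theorem}\label{nonu}
Let $k\ge1$, and let $b$ be any smooth complex function with compact support in $(0,\infty)$. There are smooth nowhere vanishing functions $\mu_\omega$, tending to $0$ in $C^k$ as $\omega\to\infty$, with the following property. For every $x_0$ and every smooth $f$, the solutions of $\mu_\omega\dot x=x+f$, $x(0)=x_0$, converge as distributions to
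\[
-Hf+\bigl(x_0+f(0)\bigr)b .
\]
\end{theorem}

\begin{proof}
Take a smooth $\varphi$ with compact support in $(0,\infty)$ such that $0\le\varphi\le k$ and $\varphi=k$ on the support of $b$. Put
\[
\Phi=\omega^{\varphi}e^{\ii\omega t}+b=\omega^\varphi e^{\ii\omega t}(1+r),\qquad r=\omega^{-k}be^{-\ii\omega t}.
\]
Since $r^{(j)}=O(\omega^{j-k})$, we have $\dot\Phi/\Phi=\ii\omega(1+\theta)$, where $\theta$ tends to $0$ uniformly and is bounded in $C^k$. Hence $\mu_\omega=\Phi/\dot\Phi$ is $O(1/\omega)$ in $C^k$. The solution is
\[
x(t)=-f(t)+\Phi(t)\Bigl(x_0+f(0)+\int_0^t\frac{\dot f(s)}{\Phi(s)}\,ds\Bigr).
\]
The $j$-th derivative of $\omega^{\pm\varphi}$ is $O(\omega^{\pm\varphi}\log^j\omega)$, and $\varphi=0$ near $0$. Integration by parts therefore gives $H\Phi\to b$ as distributions. Moreover $1/\Phi=\omega^{-\varphi}e^{-\ii\omega t}+O(\omega^{-2k})$. After $k+1$ integrations by parts, the integral equals
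\[
c_\omega+O(\omega^{-\varphi(t)-1})+o(\omega^{-k})
\]
locally uniformly in $t$, where $c_\omega=O(1/\omega)$ is the constant contributed by $s=0$. As $|\Phi|\le2\omega^\varphi\le2\omega^k$, the product of the integral with $\Phi$ is $c_\omega\Phi+o(1)$. Its contribution tends to $0$ as a distribution.
\end{proof}

\section{Approximation by Standard Canonical Forms}

The form (\ref{scf}) is obtained by repeatedly splitting off a unit null vector of the leading coefficient. We use approximate null vectors instead. They may have to turn very fast, and their derivatives amplify all errors. We therefore make the error at each point smaller than a high power of the length on which the vector turns at that point. Variable lengths of this kind are familiar from slowly varying metrics \cite[Section 1.4]{Horm}.

In this section objects depend on a small parameter $\eta>0$. Constants are independent of $\eta$ and $t$, and assertions are made for all sufficiently small $\eta$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

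\begin{definition}
A \emph{scale} is a $1$-Lipschitz function $h:\R\to(0,\eta]$. A smooth matrix function $F$ belongs to $S_h^a$ if
\[
|F^{(k)}(t)|\le C_k\,h(t)^{a-k}\qquad(t\in\R,\ k\ge0).
\]
A differential operator belongs to $S_h^a$ if its coefficients do.
\end{definition}

We use four elementary facts.
\begin{enumerate}
\item[(S1)] The product of an operator of order at most $q$ in $S_h^a$ with an operator in $S_h^b$, taken in this order, lies in $S_h^{a+b-q}$.
\item[(S2)] For $p\ge1$, $h^p$ is a scale and $S_h^{pa}\subset S_{h^p}^a$. If $g$ is a scale with $h^L\le g\le h$, and $a\ge0$, then $S_h^{-a}\subset S_g^{-a}$ and $S_h^{La}\subset S_g^a$.
\item[(S3)] If $F\in S_h^{-1}$ and $|F|\le Ch^{M+1}$, then $F\in S_h^M$. To see this, rescale the interval $|s-t|\le h(t)/2$ to unit length, and use the interpolation inequality
\begin{equation}\label{interp}
\|F\|_{C^k}\le C\|F\|_{C^0}^{1-k/l}\|F\|_{C^l}^{k/l}
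\end{equation}
with $l$ large.
\item[(S4)] A unit vector $v\in S_h^0$ is the first column of an orthogonal matrix $V\in S_h^0$. Indeed, solve $\dot V=(\dot vv^\T-v\dot v^\T)V$, starting from an orthogonal matrix with first column $v(0)$.
\end{enumerate}

The first lemma normalizes an approximate null vector whose zeros and near-zeros have bounded order.

\begin{lemma}\label{loc}
Let $D\ge0$ and $K\ge1$ be integers, and put
\[
p=(2D+1)(K+1),\qquad \Lambda=\Lambda(D,K)=(K+2)p^D .
\]
Let a smooth vector $u$ and a smooth $m\times m$ matrix $F$ satisfy, at every point of $[-3,3]$,
\[
|u^{(k)}|+|F^{(k)}|\le C_k\ \ (k\ge0),\qquad \max_{j\le D}|u^{(j)}|\ge c_0>0,\qquad |Fu|\le\sigma^\Lambda .
\]
If $\sigma>0$ is small enough, there are on $[-2,2]$ a smooth unit vector $v$ and a $1$-Lipschitz function $\rho$ such that
\[
\sigma^\Lambda\le\rho\le\sigma,\qquad |v^{(k)}|\le C'_k\rho^{-k}\ \ (k\ge0),\qquad |Fv|\le C'\rho^K,
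\]
and $\rho=\sigma$ wherever $|u|\ge\sigma^{1/2}$. The new constants and the bound on $\sigma$ depend only on $m,D,K,c_0$ and the $C_k$.
\end{lemma}

\begin{proof}
Put $\sigma_j=\sigma^{p^{D-j}}$ for $0\le j\le D$. Then $\sigma_{j-1}=\sigma_j^p$ and $\sigma^\Lambda=\sigma_0^{K+2}$. By (\ref{interp}),
\begin{equation}\label{Fu}
\|Fu\|_{C^D}\le C\sigma_0^{K+1}.
\end{equation}
The \emph{type} of $y\in[-2,2]$ is the least $d\le D$ with $|u^{(d)}(y)|\ge\sigma_d$. It exists when $\sigma\le c_0$.

Let $y$ have type $d\ge1$, and put $\tau_y=\sigma_d^2$. By Taylor's formula,
\[
u(s)=\pi(s)+(s-y)^d\,\tilde u(s),
\]
where $\pi$ is a polynomial of degree less than $d$ with coefficients $O(\sigma_d^p)$, and each derivative of $\tilde u$ is bounded. For $|s-y|\le5\tau_y$ we have $|\tilde u(s)|\asymp|\tilde u(y)|\ge\sigma_d/d!$. The number $\beta_y=|\tilde u(y)|\tau_y^d$ satisfies
\begin{equation}\label{beta}
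c\,\sigma_d^{2D+1}\le\beta_y\le C\tau_y .
\end{equation}
Since $p>2D+1$, both $\pi$ and $\sigma_0$ are $o(\beta_y)$. Hence $|u(s)|\le C\beta_y$ for $|s-y|\le5\tau_y$, and
\begin{equation}\label{ann}
|u(s)|\ge c\beta_y>\sigma_0\qquad\text{for }\ \tau_y/2\le|s-y|\le5\tau_y .
\end{equation}

Select points of positive type one after another. At each stage take a point of largest type among those at distance more than $5\tau_y$ from every point $y$ already selected. The process stops after finitely many stages, and the intervals $I_y=[y-2\tau_y,y+2\tau_y]$ are disjoint. By (\ref{ann}), every point of $[-2,2]$ outside them has type $0$.

Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Put $\chi_y(s)=\chi((s-y)/\tau_y)$. On $I_y$ define
\[
u_y=\tilde u+(1-\chi_y)\,(s-y)^{-d}\,\pi .
\]
The $k$-th derivative of the second term is $O(\sigma_d^{p-2D}\tau_y^{-k})$, and $p-2D\ge2$. Therefore
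\begin{equation}\label{uy}
|u_y|\ge c\sigma_d,\qquad |u_y^{(k)}|\le C_k''\sigma_d\tau_y^{-k}\quad(k\ge1).
\end{equation}
Near the ends of $I_y$ we have $u_y=(s-y)^{-d}u$. Put $v=\pm u_y/|u_y|$ on $I_y$ and $v=\pm u/|u|$ elsewhere. Choosing the signs from left to right makes $v$ smooth. Put also
\[
\rho=\min\Bigl\{\sigma,\ c_1\Bigl(|u|+\sum_y\beta_y\chi_y\Bigr)\Bigr\}.
\]
By (\ref{beta}), $\rho$ is $1$-Lipschitz for a small constant $c_1\in(0,1]$. It equals $\sigma$ where $|u|\ge\sigma^{1/2}$.

Outside the intervals $I_y$ we have $|u|\ge\sigma_0$ and $c_1\sigma_0\le\rho\le|u|$. There
\[
|v^{(k)}|\le C'_k|u|^{-k}\le C'_k\rho^{-k},\qquad |Fv|\le\sigma_0^{K+1}\le C\rho^K .
\]
On $I_y$ we have $\rho\asymp\beta_y\le C\tau_y$, so (\ref{uy}) gives the bounds for $v^{(k)}$. The function $(s-y)^dF\tilde u=Fu-F\pi$ vanishes to order $d$ at $y$. By (\ref{Fu}), its $d$-th derivative is $O(\sigma_d^p)$. Thus $F\tilde u=O(\sigma_d^p)$, and
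\[
|Fv|\le C\sigma_d^{p-2D-1}=C\sigma_d^{(2D+1)K}\le C'\rho^K .
\]
In both regions $\rho\ge c\sigma_0\ge\sigma^\Lambda$.
\end{proof}

Now we remove the restriction on the zeros. The lower bound for the new scale is essential, because it allows the lemma to be iterated.

\begin{lemma}\label{null}
For all positive integers $m,M$ there is $L$ with the following property. Let $h$ be a scale, and let the $m\times m$ matrix $E\in S_h^{-1}$ satisfy $|\det E|\le h^L$. Then there are a scale $g$ with $h^L\le g\le h$ and a unit vector $v\in S_g^0$ such that $Ev\in S_g^M$.
\end{lemma}

\begin{proof}
Put
\[
K=3M+4,\quad D_0=0,\quad D_{r+1}=D_r+\Lambda(D_r,K)+1,\quad L=D_m+3 .
\]
Define points $t_j$, $j\in\mathbb Z$, by $t_0=0$ and $t_{j+1}=t_j+h(t_j)^2$. The map $t\mapsto t+h(t)^2$ is an increasing homeomorphism of $\R$ without fixed points, so $t_j\to\pm\infty$ as $j\to\pm\infty$.

\emph{Step 1: a vector near $t_j$.} Put $\sigma=h(t_j)$ and $F(s)=\sigma E(t_j+\sigma^2s)$ for $|s|\le3$. On this interval $h=\sigma(1+O(\sigma))$. Hence the $k$-th derivative of every minor of $F$ is $O(\sigma^k)$, and $|\det F|<\sigma^{D_m}$.

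Let $r\in\{0,\dots,m-1\}$ be least such that all minors of order $r+1$ are smaller than $\sigma^{D_{r+1}}$ in modulus throughout $[-3,3]$. Put $D=D_r$. Some minor of order $r$ has maximum modulus at least $\sigma^D$, the minor of order $0$ being $1$. Adjoin one more column to its submatrix and apply Cramer's rule. We obtain a vector $w$ with $\max|w|\ge\sigma^D$. Up to sign, its entries are minors of order $r$ or zero, and the entries of $Fw$ are minors of order $r+1$ or zero.

Put $u=w/\max|w|$. Then $|Fu|\le\sigma^{\Lambda(D,K)}$, and $u^{(k)}=O(\sigma)$ for every $k>D$. So $u$ differs by $O(\sigma)$ in $C^{D+1}$ from a polynomial of degree at most $D$ whose maximum norm is $1+O(\sigma)$. All norms on such polynomials are equivalent, so the hypotheses of Lemma \ref{loc} hold with constants independent of $j$. The same approximation and Remez's inequality show that the measure of $\{|u|<\sigma^{1/2}\}$ tends to $0$ with $\eta$, uniformly in $j$.

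Apply Lemma \ref{loc}, return to the variable $t$, and put $g_j=\sigma^2\rho$. On $|t-t_j|\le2\sigma^2$ we obtain a unit vector $v_j$ and a $1$-Lipschitz function $g_j$ with
\begin{equation}\label{vj}
\sigma^{L-2}\le g_j\le\sigma^3,\qquad |v_j^{(k)}|\le C_kg_j^{-k},\qquad |Ev_j|\le C\rho^K/\sigma\le Cg_j^{M+1}.
\end{equation}
The last inequality uses $\rho\le\sigma$ and $\rho^3\le g_j$. Moreover $g_j=h(t_j)^3$ outside a set of relative measure $o(1)$.

\emph{Step 2: gluing.} Choose $a_j$ in the middle third of $[t_j,t_{j+1}]$ with
\[
g_j(a_j)=h(t_j)^3,\qquad g_{j+1}(a_j)=h(t_{j+1})^3 .
\]
Change the signs of the $v_j$ successively, starting from $j=0$, so that $v_j(a_j)^\T v_{j+1}(a_j)\ge0$ for all $j$. Let $J_j$ be the interval $|t-a_j|\le c\,h(t_j)^3$, with a small constant $c$. On $J_j$ we have $g_j\asymp g_{j+1}\asymp h^3$, and each of $v_j,v_{j+1}$ varies by less than $1/10$. Every convex combination of the two vectors has length at least $1/2$ there.

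Let $v=v_j$ between $J_{j-1}$ and $J_j$. On $J_j$, pass from $v_j$ to $v_{j+1}$ by a convex combination with a rescaled fixed cutoff function, and normalize. Finally put $g=\min\{g_j,h^3/2\}$ on $[a_{j-1},a_j]$. At $a_j$ both definitions give $h^3/2$, so $g$ is a scale. It satisfies $h^L\le g\le h$, and $g\asymp g_j$ on $[a_{j-1},a_j]$. By (\ref{vj}), $v\in S_g^0$ and $|Ev|\le Cg^{M+1}$. Now apply (S3).
\end{proof}

\begin{lemma}\label{tri}
For all integers $m,q\ge0$ and $M\ge1$ there is $L$ with the following property. Let $h$ be a scale. Let $P=E\partial-A$ and $Q$ be $m\times m$ operators in $S_h^{-1}$, where $Q$ has order at most $q$ and $QP-I\in S_h^L$. Then there are a scale $g$ with $h^L\le g\le h$ and matrices $U,V,N$, with $N$ strictly upper triangular, such that
\[
U^{\pm1},\,V^{\pm1},\,N\in S_g^{-1},\qquad P-U(N\partial-I)V\in S_g^M .
\]
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being empty. In this proof $c$ denotes positive integers that depend only on $m$ and $q$. Five numbers are chosen, in the following order:
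\begin{itemize}
\item $M_2$ is large in terms of $M$;
\item $L_2$ is given by the induction hypothesis for $m-1,q,M_2$;
\item $M_1$ is large in terms of $L_2M_2$;
\item $L_1$ is given by Lemma \ref{null} for $m,M_1$;
\item $L$ is large in terms of all these numbers.
\end{itemize}

\emph{Step 1: $E$ is nearly singular.} Write $Q=\sum_{j\le q}Q_j\partial^j$. For $0\le j\le q$, the coefficient of $\partial^{j+1}$ in $QP$ gives
\[
Q_jE+\sum_{l>j}Q_l\,O(h^{-q-1})=O(h^L).
\]
Suppose $|\det E|>h^{L_1}$ at some point. There $E^{-1}=O(h^{-L_1-m})$, and downward induction on $j$ gives $Q_j=O(h^{L-c(L_1+1)})$. The coefficient of order zero in $QP$, which is $-\sum_jQ_jA^{(j)}$, is then $O(h)$. But it equals $I+O(h^L)$. Hence $|\det E|\le h^{L_1}$ everywhere.

\emph{Step 2: one variable is split off.} Lemma \ref{null} gives a scale $h_1$ with $h^{L_1}\le h_1\le h$ and a unit vector $v\in S_{h_1}^0$ with $Ev\in S_{h_1}^{M_1}$. Put $P'=P-Evv^\T\partial$. By (S1) and (S2),
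\[
P-P'\in S_{h_1}^{M_1},\qquad QP'-I\in S_{h_1}^{M_1-c}.
\]
The leading coefficient of $P'$ annihilates $v$. So the operator $P'v$ is multiplication by a vector $w\in S_{h_1}^{-2}$, and $Qw-v\in S_{h_1}^{M_1-c}$.

Every differential operator can be written uniquely with its coefficients on the right. In particular $Q=\sum_j\partial^j\tilde Q_j$ with $\tilde Q_j\in S_{h_1}^{-c}$. The term of order zero of $Qw-v$ in this form gives $\tilde Q_0w=v+O(h_1)$. Thus $|w|\ge h_1^c$. If $h_2$ is a sufficiently high power $h_1^c$, it follows that $|w^{(k)}|\le C_k|w|h_2^{-k}$, that $w/|w|\in S_{h_2}^0$, and that $|w|^{\pm1}\in S_{h_2}^{-1}$.

By (S4), take orthogonal matrices $V_1$ and $O_1$ with first columns $v$ and $w/|w|$. Put $U_1=O_1\diag(-|w|,I)$. Then
\[
\hat P:=U_1^{-1}P'V_1=\begin{pmatrix}-1&P_{12}\\0&P_{22}\end{pmatrix}.
\]
Let $\hat Q=V_1^{-1}QU_1$, so that $\hat Q\hat P-I=V_1^{-1}(QP'-I)V_1$. The lower blocks of this operator are
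\[
-\hat Q_{21}\qquad\text{and}\qquad \hat Q_{21}P_{12}+\hat Q_{22}P_{22}-I .
\]
They bound first $\hat Q_{21}$ and then $\hat Q_{22}P_{22}-I$. By the choice of $M_1$, a suitable power $h_3=h_2^c$ satisfies
\[
U_1^{\pm1},\,V_1^{\pm1},\,\hat P,\,\hat Q\in S_{h_3}^{-1},\qquad
P-P',\ \ \hat Q_{22}P_{22}-I\in S_{h_3}^{L_2M_2}.
\]

\emph{Step 3: induction.} The induction hypothesis gives a scale $h_4$ with $h_3^{L_2}\le h_4\le h_3$ and matrices $U_2,V_2,N_2$ with
\[
P_{22}-U_2(N_2\partial-I)V_2\in S_{h_4}^{M_2}.
\]
By (S2), also $P-P'\in S_{h_4}^{M_2}$. Write $P_{12}V_2^{-1}=a\partial+b$, and put
\[
U=U_1\begin{pmatrix}1&0\\0&U_2\end{pmatrix},\quad
N=\begin{pmatrix}0&a\\0&N_2\end{pmatrix},\quad
V=\begin{pmatrix}1&-bV_2\\0&V_2\end{pmatrix}V_1^{-1}.
\]
Multiplication shows that $U_1^{-1}U(N\partial-I)VV_1$ is $\hat P$ with $P_{22}$ replaced by $U_2(N_2\partial-I)V_2$. Hence $P-U(N\partial-I)V\in S_{h_4}^{M_2-c}$, while $U^{\pm1},V^{\pm1},N\in S_{h_4}^{-c}$. The scale $g=h_4^c$ has the required properties, since $g\ge h^{cL_1L_2}\ge h^L$.
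\end{proof}

\begin{theorem}\label{dense}
Let (\ref{red}) be solvable. There are operators $P^{(j)}$ having a standard canonical form whose coefficients tend to those of $P$ in $C^\infty$, and whose causal inverses $G^{(j)}$ have the following property: $G^{(j)}-G$ is a differential operator of order at most $n-1$ whose coefficients tend to $0$ in $C^\infty$.
\end{theorem}

\begin{proof}
By Lemma \ref{dec} it suffices to approximate the block $P_0$, of size $m=n-d\ge1$, together with its inverse $Q$.

First, $Q$ has order at most $m-1$. To see this, follow the preceding proof on a bounded interval, with all errors equal to zero. Step 1 shows that the leading coefficient is singular. On a subinterval it has constant rank, and so it has a smooth unit null vector. Steps 2 and 3 then give, by induction, a subinterval on which $P_0=U(N\partial-I)V$ exactly. By (\ref{neu}), the coefficients of $Q$ of order at least $m$ vanish on a dense set, and hence everywhere.

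Choose a $1$-Lipschitz function $h_*:\R\to(0,1]$ such that, at each $t$, all derivatives of order at most $|t|$ of the coefficients of $P_0$ and $Q$ are bounded by $1/h_*(t)$. For the scale $h=\eta h_*$ we have $P_0,Q\in S_h^{-1}$ and $QP_0=I$. For any $M$, Lemma \ref{tri} gives $P_0'=U(N\partial-I)V$ with $P_0-P_0'\in S_g^M$. By (\ref{neu}), its inverse $Q'$ has order at most $m-1$ and lies in $S_g^{-c}$. Therefore
\[
Q'-Q=Q'(P_0-P_0')Q\in S_g^{M-c'},
\]
where $c$ and $c'$ depend only on $m$. Given $j$, take $M>j+c'$ and then $\eta$ small. Since $g\le\eta$, the coefficients of $P_0-P_0'$ and $Q'-Q$, with their first $j$ derivatives, are less than $1/j$ on $\R$.
\end{proof}

\section{Convergence}

For integers $s\in\mathbb Z$, $k\ge0$, $T\ge1$ and a distribution $F$ supported in $[-T,\infty)$, put
\[
\|F\|_{s,k,T}=\sum_{j=0}^k\|\partial^s(t\partial)^jF\|_{L^2(-\infty,T)} .
\]
The index $k$ measures smoothness away from $t=0$. Leibniz's rule, the identity $(t\partial)\partial=\partial(t\partial-1)$ and the boundedness of $\partial^{-1}$ on $L^2(-T,T)$ give
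\[
\|\partial F\|_{s,k,T}\asymp\|F\|_{s+1,k,T},\qquad \|F\|_{s,k,T}\le C\|F\|_{s+1,k,T},
\]
\[
\|aF\|_{s,k,T}\le C\|a\|_{C^{|s|+k}[-T,T]}\|F\|_{s,k,T}.
\]
For causal operators we write $G_i\Rightarrow G$ if, for all $s,k,T$, there are numbers $\gamma_i\to0$ such that
\begin{equation}\label{conv}
\|(G_i-G)F\|_{s,k,T}\le\gamma_i\|F\|_{s+n,k,T}
\end{equation}
for all $F$ with finite right-hand side. This convergence is defined by countably many seminorms, so diagonal sequences can be used.

The first lemma applies Cobb's perturbation \cite{Cobb} in the canonical coordinates.

\begin{lemma}\label{reg}
Let $P$ have the form (\ref{scf}), and let $P_\epsilon$ be obtained by replacing $N$ with $N-\epsilon I$, where $\epsilon>0$. Then $P_\epsilon$ has a nonsingular leading coefficient, and its causal inverse satisfies $G_\epsilon\Rightarrow G$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
The leading coefficient is $U\diag(I,N-\epsilon I)V$. Let $R=(1+\epsilon\partial)^{-1}$, the convolution with $\epsilon^{-1}e^{-t/\epsilon}H$. Since $RN\partial$ is strictly triangular,
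\[
\bigl((N-\epsilon I)\partial-I\bigr)^{-1}=-\sum_{j=0}^{m-1}(RN\partial)^jR .
\]
The operator $R$ commutes with $\partial$ and has norm at most $1$ on $L^2(-\infty,T)$. It also satisfies $(t\partial)R-R(t\partial)=R-R^2$. So it is bounded in each norm $\|\cdot\|_{s,k,T}$, uniformly in $\epsilon$. Replace the factors $R$ by $I$ one at a time, using $R-I=-\epsilon\partial R$. Comparison with (\ref{neu}) gives (\ref{conv}) with a factor $O(\epsilon)$.
\end{proof}

\begin{theorem}\label{main}
Let $E,A$ be smooth and let (\ref{red}) be solvable. There are smooth nonsingular $E_i$ with $E_i\to E$ in $C^\infty$ such that the causal inverses of $E_i\partial-A$ satisfy $G_i\Rightarrow G$. In particular:
\begin{enumerate}
\item[(i)] $G_iF\to GF$ as distributions for every $F\in\Dp$, and in $C^\infty$ if $F$ is smooth;
\item[(ii)] for every $x_0$ and every locally integrable $f$, the solutions $x_i$ of (\ref{per}) converge as distributions to the solution (\ref{x});
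\item[(iii)] if $f$ is smooth on $[0,\infty)$, the convergence in (ii) also holds in $C^\infty$ on $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In Theorem \ref{dense} we have $G^{(j)}\Rightarrow G$. Apply Lemma \ref{reg} to each $P^{(j)}$ and take a diagonal sequence. We obtain operators $\tilde P_i=\tilde E_i\partial-\tilde A_i$ with $\tilde E_i$ nonsingular, $(\tilde E_i,\tilde A_i)\to(E,A)$ in $C^\infty$, and $\tilde G_i\Rightarrow G$.

Next we restore the coefficient $A$. Fix $j\ge1$ and put $J=[-j-1,j+1]$. Take a smooth scalar function $\chi$ that vanishes near $-\infty$ and equals $1$ on $[-j-2,\infty)$. Let $W_i$ be the result of applying $\tilde G_i$ to the columns of $P[\chi I]$. By (\ref{conv}), $W_i\to\chi I$ in $C^\infty$. For large $i$, the matrix $W_i$ is therefore nonsingular on $J$. On $J$ we also have
\[
\tilde P_iW_i=\tilde E_iW_i\,\partial+\tilde P_i[W_i]=\tilde E_iW_i\,\partial-A .
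\]
Choose a smooth map $\kappa:\R\to J$ equal to the identity near $[-j,j]$, and put
\[
E_{i,j}(t)=\tilde E_i(\kappa(t))\,W_i(\kappa(t)).
\]
This matrix is nonsingular on $\R$. On data supported in $[-j,\infty)$, and up to time $j$, the causal inverse of $E_{i,j}\partial-A$ coincides with $W_i^{-1}\tilde G_i$. Moreover
\[
W_i^{-1}\tilde G_i-G=W_i^{-1}(\tilde G_i-G)+(W_i^{-1}-I)G .
\]
We can thus choose $i=i(j)$ so that $\|E_{i,j}-E\|_{C^j[-j,j]}\le1/j$, and so that the estimate in (\ref{conv}) holds with the factor $1/j$ whenever $|s|,k,T\le j$. The matrices $E_{i(j),j}$ form the required sequence.

Given $F\in\Dp$ and a large $T$, the norm $\|F\|_{s,0,T}$ is finite for some $s$, and for all $s$ if $F$ is smooth. This proves (i). Assertion (ii) follows from (i), (\ref{xi}) and $E_i(0)\to E(0)$. In case (iii), both $Hf$ and $\delta$ have finite norms $\|\cdot\|_{-1,k,T}$ for every $k$. Hence $\|x_i-x\|_{-n-1,k,T}\to0$ for all $k$ and $T$. This implies convergence of every derivative on compact subsets of $(0,\infty)$.
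\end{proof}

Theorem \ref{main} has a converse. Call (\ref{red}) a \emph{forward singular limit} if there are smooth nonsingular $E_i\to E$ in $C^\infty$ such that $G_iF$ converges as a distribution for every $F\in\Dp$, and the limit is smooth when $F$ is smooth. A \emph{backward singular limit} is defined by reversing time; its perturbations may be different.

\begin{theorem}\label{iff}
A square system (\ref{red}) with smooth coefficients on $\R$ is solvable if and only if it is both a forward and a backward singular limit.
\end{theorem}

\begin{proof}
Solvability is preserved by reversing time, so Theorem \ref{main} gives one implication.

Conversely, put $G_+F=\lim G_iF$. This operator is causal, and $P_iG_i=I$ gives $PG_+=I$. For $u\in\Dp$ we have
\[
G_iPu=u+G_i\bigl((E-E_i)\dot u\bigr).
\]
Fix a test function $\psi$. The functionals $a\mapsto\langle G_i(a\dot u),\psi\rangle$ are continuous on the Fr\'echet space of smooth matrix functions, and they converge pointwise. They are equicontinuous by the Banach--Steinhaus theorem. Taking $a=E-E_i$ gives $G_+P=I$. The backward limit gives an operator $G_-$ with the corresponding properties. The rest is the usual cutoff argument for retarded and advanced inverses.

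Let $x$ be a smooth solution with $f=0$ on an open interval $J$, and let $x(t_0)=0$. Given $b\in J$ with $b>t_0$, take a cutoff $\chi$ with compact support in $J$ and equal to $1$ near $[t_0,b]$. The function $u=H(t-t_0)\chi x$ satisfies $Pu=0$ on $(-\infty,b)$. So $u=G_+Pu$ vanishes there. Arguing also backward, we get $x=0$ on $J$. This proves (c) of Definition \ref{solv}, on every interval.

For (a), write $f=f_++f_-$ with smooth terms whose supports are bounded on the left and on the right respectively. Then $G_+f_++G_-f_-$ is a smooth solution.

For (b), let $x$ be a solution on $J$. Take a cutoff $\chi$ with compact support in $J$ and equal to $1$ near some $t_0$. Then $f-P[\chi x]=f_++f_-$, with smooth terms supported strictly to the right and to the left of $t_0$. The function $\chi x+G_+f_++G_-f_-$ is a smooth solution on $\R$. It equals $x$ near $t_0$, and hence on $J$.
\end{proof}

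\begin{example}\label{ex}
Consider $N(t)\dot x=x+f$ with
\[
N=\phi\,uw^\T,\qquad u=(\cos\theta,\sin\theta)^\T,\qquad w=(-\sin\theta,\cos\theta)^\T .
\]
The vector $x+f$ must be a multiple of $u$, and $\dot u=\dot\theta w$. If $\phi\dot\theta\ne1$ everywhere, the only solution on any interval is therefore
\[
x=-f-(1-\phi\dot\theta)^{-1}N\dot f .
\]
Two choices show the known difficulties mentioned in the Introduction.

For $\phi=2$ and $\theta=t$, the system $(N-\epsilon I)\dot x=x$ has constant coefficients in the basis $u,w$. Its exponents $\lambda$ satisfy $(\epsilon\lambda+1)^2=2-\epsilon^2$. One of them is asymptotic to $(\sqrt2-1)/\epsilon$, so the perturbation of \cite{Cobb,Yan} diverges.

For $\phi=e^{-1/t^2}$ and $\theta=1/t$, both $N$ and $\phi\dot\theta\le0$ extend smoothly to $t=0$, and the system is solvable. The kernel of $N(t)$ turns infinitely often as $t\to0$. There is no continuous unit null vector, and so no standard canonical form, on any neighborhood of $0$.

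In both cases Theorem \ref{main} gives nonsingular $N_i\to N$ in $C^\infty$ for which the solutions of $N_i\dot x=x+f$ converge for all data.
\end{example}

\section{Conclusions}

Every solvable square linear system with smooth coefficients is the limit of ordinary systems of the same dimension, impulses included, whatever its index and rank changes. The limit is independent of the perturbation under $C^\infty$ convergence of the coefficients, but not in general under $C^k$ convergence. Our perturbations are constructed from the system, and we give no test for a prescribed one. It remains to determine which systems with singular points are singular limits in one direction of time only.

\end{document}
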